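# A dichotomy for minimizing combinatorial filters in a fixed recurrent world

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing a combinatorial filter is NP-hard when the environment varies with the instance, but a robot is usually built for one environment. We fix the language of possible observation sequences, the *world*, and classify minimization in every recurrent world: one whose residual automaton is strongly connected and is not a single cycle. Two conditions decide the matter. The residual languages must be nested after each observation, and they must form a β-acyclic hypergraph. When both hold, minimization takes polynomial time and obeys a Myhill–Nerode theorem. When either fails, filters with unrestricted outputs admit no polynomial-time approximation scheme unless P = NP. If, in addition, the world never forces the next observation, then failure makes exact minimization NP-hard with only five outputs. In such worlds the dichotomy therefore holds with both alphabets fixed. An example shows that this last assumption cannot be removed.

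## I. Introduction

Combinatorial filters are finite transition systems that read sensor observations and report outputs. They serve as estimators and as plans [2], [3], and the size of a smallest equivalent filter measures how much a robot must remember. Finding that filter is NP-hard [3], although the same problem for complete automata is easy. The difference lies in the sequences that the environment cannot produce, on which a minimizer may do as it pleases.

Zhang and Shell [1] traced the hardness to two sources, the compatibility graph and the zipper constraints. They gave a sufficient condition for efficiency that covers three earlier sub-classes: (*i*) no-missing-edge filters [4], (*ii*) once-appearing-observation filters [4], and (*iii*) unitary filters [5]. All three restrict the transitions and say nothing about outputs. This suggests a question: in which environments is minimization easy, whatever the task?

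We answer it for *recurrent* worlds. In these, every situation can be reached from every other, and at least one offers a choice of observations. We identify a condition, *tameness*, that can be checked in polynomial time, and prove three things.

1. In a tame world, minimization takes polynomial time, and the optimum is the largest number of pairwise incompatible states.
2. In every other recurrent world this equality fails for some filter. With unrestricted outputs there is also no polynomial-time approximation scheme (PTAS), unless P = NP.
3. If such a non-tame world always permits at least two next observations, exact minimization is NP-hard with five outputs.

The third statement needs a different argument from the second. With a bounded number of outputs, two states may have too few common extensions to be told apart, so a reduction cannot simply forbid unwanted mergers. We instead encode numbers in how many parents a state has.

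### A. Context, related work, and roadmap

Filter minimization is a form of state reduction for incompletely specified machines [8], [9]. Its covering formulation appears in [6], and a parameterized algorithm in [7]. Hardness is known for many restricted instances [4], for the tail of a cascade of machines [10], and for prefix-closed samples [11]. In those results the set of admissible sequences is part of the input.

On the positive side, McCluskey [12] and Tomescu [13] studied machines restricted only in which input may follow which. For these, minimization reduces to graph coloring. Lemma 5 below is this idea combined with the constraint repair of [1], and we claim no novelty for it. Cover automata [14] give another efficient case. Atserias and Kolaitis [15] prove a dichotomy by acyclicity for bag consistency, a problem related to the one in Section III-B. We know of no earlier classification of filter minimization by its world.

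Section II gives definitions. Section III proves hardness, and Section IV treats tame filters. Section V states the dichotomy and applies it to old and new special cases.

## II. Preliminaries

### A. Basic definitions

**Definition 1 (filter).** A *filter* $F=(V,v_0,Y,\tau,C,c)$ has a finite set of states $V$, an initial state $v_0$, observations $Y$, a partial transition function $\tau$, outputs $C$, and an output function $c:V\to C$. Every state is reachable. The *extension language* $\mathcal L(v)$ consists of the words that can be traced from $v$. The *behavior* $f_v:\mathcal L(v)\to C$ gives the output at the end of each such word. The *language* of $F$ is $\mathcal L(v_0)$.

A filter $M$ *simulates* $F$ if the behavior of its initial state extends $f_{v_0}$. A *minimizer* is such an $M$ with fewest states, and $\operatorname{opt}(F)$ is its size.

For a word $x$, a language $p$ and a partial function $f$, write $x^{-1}p=\{w: xw\in p\}$ and $(x^{-1}f)(w)=f(xw)$. We say that $p$ *permits* the observation $y$ if $y\in p$.

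**Definition 2 (world).** A *world* is a nonempty prefix-closed regular language $L\subseteq Y^*$. Its *residuals* are the nonempty languages $x^{-1}L$. They form a finite set $Q$, the states of an automaton with edges $p\xrightarrow{y}y^{-1}p$. The world is *recurrent* if this automaton is strongly connected and some residual permits two observations. It is *branching* if every residual permits at least two.

All residuals of a recurrent world are infinite. The extension languages of a filter with language $L$ are exactly the residuals of $L$.

> **Problem: Filter Minimization in the world $L$ (FM$(L)$)**
> *Input:* A filter $F$ whose language is $L$.
> *Output:* A minimizer of $F$.

FM$(L,d)$ is the restriction to filters with at most $d$ outputs.

**Definition 3 (tame).** Let $\mathcal R$ be a finite family of prefix-closed languages.

- It is *nested* if, for each observation $y$, the languages $y^{-1}p$ with $p\in\mathcal R$ are totally ordered by inclusion.
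- It is *acyclic* if there are no $k\ge3$, members $p_1,\dots,p_k$ and words $w_1,\dots,w_k$ such that
$$w_i\in p_j\iff j\in\{i,i+1\}\pmod k.\tag{1}$$

The family is *tame* if it is both. We apply these terms to a world through its residuals, and to a filter through its extension languages.

Acyclicity here is the β-acyclicity of hypergraph theory [16], with words as vertices.

### B. Minimization as constrained clique covering

Two states are *compatible* if their behaviors agree wherever both are defined. This gives the *compatibility graph* $G_F$. Let $\alpha(F)$ be its independence number and $\theta(F)$ its clique cover number. States with the same extension language and different behaviors are always incompatible.

For a clique $K$, the set $Ky$ of its $y$-children is again a clique. A clique cover is *closed* if, for every member $K$ and observation $y$, some member contains $Ky$. These requirements are the *zipper constraints*.

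**Lemma 4 ([6], [8]).** *A closed cover with $r$ members yields, in polynomial time, a simulating filter with at most $r$ states. Conversely, suppose $M$ simulates $F$. For a state $m$ of $M$, let $K_m$ be the set of states of $F$ reached by words that lead $M$ to $m$. The nonempty sets $K_m$ form a closed cover, and the states in $K_m$ have the output of $m$.*

Thus $\operatorname{opt}(F)$ is the least size of a closed cover, and $\alpha(F)\le\theta(F)\le\operatorname{opt}(F)$.

**Lemma 5 (repair).** *If $F$ is nested, any clique cover can be made closed in polynomial time without adding members. Hence $\operatorname{opt}(F)=\theta(F)$.*

*Proof.* Write $v\sqsubseteq u$ when $f_u$ extends $f_v$; a product construction decides this. Replace each member $K$ by $\widehat K=\{v:v\sqsubseteq u\text{ for some }u\in K\}$, which is still a clique.

The extension languages in the clique $\widehat Ky$ form a chain. So, if it is nonempty, it contains a state $u$ with $v\sqsubseteq u$ for all $v\in\widehat Ky$. Then $\widehat Ky\subseteq\widehat{K'}$ for any member $K'$ containing $u$. ∎

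## III. Hardness in a Fixed World

Throughout this section $L$ is a fixed recurrent world, and constants may depend on it.

### A. Planting behaviors

**Construction 6 (planting).** Choose two closed walks $\sigma,\sigma'$ at one residual that begin with different observations. Let the word $\pi$ lead from $L$ to that residual. For each residual $p$, let a nonempty word $\eta_p$ lead on from there to $p$.

Suppose we are given functions $g_1,\dots,g_n$, called *roots*. Their domains $p_1,\dots,p_n$ are residuals, and each is $0$ outside a finite set. Put
$$x_i=\pi\sigma^i\sigma'\eta_{p_i}.$$
No $x_i$ is a prefix of another. Their proper prefixes form the *stem*, a tree of $O(n)$ words in which each $x_i$ has its own parent.

Define $f$ on $L$ by $f(x_iw)=g_i(w)$. The values on the stem will be specified in each use, and all other values are $0$. The *planted filter* has as its states the distinct nonempty functions $x^{-1}f$, each of which is its own behavior.

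This filter has language $L$. Its states are those of the stem, the functions $x^{-1}g_i$, and at most $|Q|$ *blank* states that are identically $0$. In every use below it can be built in polynomial time.

### B. Nested worlds with a cycle

Fix $k\ge3$ columns, arranged cyclically. A *row* assigns values to two consecutive columns, and that pair of columns is its *kind*. A *tuple* assigns values to all columns and *covers* the rows that it extends. The following gadget is in the style of timetabling reductions [17].

**Lemma 7.** *Take a 3-CNF formula with $m$ clauses, each on three distinct variables, in which each variable occurs at most $\Delta$ times. Put $N=12m$. One can construct $O(m)$ rows in polynomial time such that:*

*(a) if the formula is satisfiable, $N$ tuples cover the rows;*

*(b) if $N+t$ tuples cover the rows, some assignment falsifies at most $\Delta(k-1)t$ clauses;*

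*(c) any set of rows, no two of which share a covering tuple, has size at most $N$.*

*Proof.* Columns 1, 2 and 3 hold *ports*, *sites* and *tokens*. The sites are the variables, the clauses and one dummy.

For a variable $x$ occurring in clauses $C_1,\dots,C_r$, create ports $u_1,\dots,u_{2r}$ and a cyclic list of tokens $\gamma_1,\dots,\gamma_{2r}$. Here $\gamma_{2j}=C_j$, and the odd tokens are new. There are three groups of rows.

- *Edges*, in columns 1 and 2. Each $u_i$ has an inner edge $(u_i,x)$ and one outer edge. If $x$ is positive in $C_j$, the outer edge of $u_{2j-1}$ goes to $C_j$. If $x$ is negative there, that of $u_{2j}$ does. All other outer edges go to the dummy.
- *Site demands*, in columns 2 and 3. These are $(x,\gamma_i)$ for all $i$, and $(C,C)$ for each clause $C$.
- *Port demands*. For each $u_i$ and each $\gamma\in\{\gamma_i,\gamma_{i+1}\}$, take a new value $\ell$. Place $\gamma,\ell,\dots,\ell,u_i$ in columns $3,4,\dots,k,1$, and make each consecutive pair a row. For $k=3$ this is the single row $(\gamma,u_i)$.

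There are $N$ edges and $N$ port demands.

An assignment gives $N$ tuples, each combining an edge with a demand of its port. If $x$ is true, the inner edge of $u_i$ receives $\gamma_i$ and the outer edge receives $\gamma_{i+1}$. If $x$ is false, exchange them. These tuples cover all edges, port demands and variable demands. They cover $(C,C)$ once for each true literal of $C$. This proves (a).

The all-true and all-false assignments together give $2N$ tuples that cover every row at least twice. This proves (c).

For (b), consider the $k-1$ kinds other than the site demands. Each has exactly $N$ rows, and no tuple covers two rows of one kind. Choose a covering tuple for each of these rows. Call a tuple *regular* if it is chosen in all $k-1$ kinds. At most $(k-1)t$ tuples are irregular.

Because the values $\ell$ are unique, a regular tuple combines an edge with a demand of the same port. Distinct regular tuples use distinct edges and distinct port demands.

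Call a site *spoiled* if it occurs in an irregular tuple. The $2r$ demands of an unspoiled variable are covered by regular tuples on its $2r$ inner edges, so those edges receive distinct tokens. If the edge at $u_i$ receives $\gamma_{i+1}$, the edge at $u_{i+1}$ must receive $\gamma_{i+2}$, and so on around the cycle. The tokens therefore follow the true pattern or the false pattern. Set $x$ accordingly, and set spoiled variables arbitrarily.

Suppose a clause $C$ and its variables are unspoiled. Some outer edge into $C$ receives the token $C$, and the inner edge at the same port receives that port's other token. This makes the corresponding literal true. Each spoiled site affects at most $\Delta$ clauses, which proves (b). ∎

**Theorem 8.** *Let $L$ be recurrent and nested but not acyclic. Then FM$(L,2)$ has no PTAS unless P = NP, and some instance has $\operatorname{opt}(F)>\alpha(F)$.*

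*Proof.* Take a cycle as in (1). Its words are nonempty, and they begin with different observations. Indeed, for $i\ne j$ one residual contains $w_i$ without $w_j$, and another contains $w_j$ without $w_i$. A common first observation would violate nesting.

The residuals $w_i^{-1}p_i$ and $w_i^{-1}p_{i+1}$ are comparable. Let $h_i$ be a nonempty closed walk at the smaller one. Every word $w_ih_i^{a}$ lies in $p_i$ and $p_{i+1}$, and in no other $p_j$.

Take the rows of Lemma 7 and number their values by positive integers of size $O(m)$. For a tuple $a$, let $G_a:Y^*\to\{0,1\}$ be $1$ exactly at $\varepsilon$ and at the $k$ words $w_ih_i^{a_i}$. Its restriction to $p_j$ depends only on columns $j-1$ and $j$, so every row defines a root. A set of these roots is a clique exactly when one tuple covers the corresponding rows. Plant them, with output $0$ on the stem.

For nonempty $x$, the function $x^{-1}G_a$ has at most one $1$, located at a suffix of some $w_ih_i^{a_i}$. Hence the planted filter $F$ has $O(m)$ states. Apart from the roots, at most $|Q|$ of them have output $1$.

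Let $T$ be the least number of covering tuples. Let $\theta_0,\theta_1$ be the clique cover numbers of the two output classes. By Lemma 5,
$$\operatorname{opt}(F)=\theta_0+\theta_1=O(m),\qquad T\le\theta_1\le T+|Q|.$$
By Lemma 4, a simulating filter has at least $\theta_0$ states with output $0$ and at least $\theta_1$ with output $1$. If its size is at most $(1+\epsilon)\operatorname{opt}(F)$, the number with output $1$ thus lies between $T$ and $T+|Q|+O(\epsilon m)$.

For $\Delta=5$ and some $\delta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least $\delta m$ clauses [18]. Lemma 7 gives $T\le N$ in the first case and $T\ge N+\delta m/(5(k-1))$ in the second. A sufficiently small constant $\epsilon$ separates them for all large $m$.

Finally, (c) gives $\alpha(F)\le\theta_0+N+|Q|$. Take many variable-disjoint copies of the eight clauses on three variables. Then (b) gives $T>N+|Q|$, so $\operatorname{opt}(F)>\alpha(F)$. ∎

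### C. Worlds that are not nested

A *knot* $(p,q,y,s,t)$ consists of residuals $p,q$ that both permit $y$, and nonempty words $s,t$ with different first observations, such that
$$ys\in p\setminus q,\qquad yt\in q\setminus p.$$

**Lemma 9.** *A world that is not nested has a knot.*

*Proof.* Failure of nesting gives $ys\in p\setminus q$ and $yt\in q\setminus p$. By prefix closure, neither word is a prefix of the other. Write them as $xy's'$ and $xy't'$, where $xy'$ is their longest common prefix and $y'$ is an observation. Then $(x^{-1}p,x^{-1}q,y',s',t')$ is a knot. ∎

**Theorem 10.** *Let $L$ be recurrent and not nested. Then FM$(L)$ has no PTAS unless P = NP, and some instance has $\operatorname{opt}(F)>\alpha(F)$.*

*Proof.* Fix a knot. Let $\Gamma$ be a cubic graph with vertices $1,\dots,n$, with $m$ edges, and with vertex cover number $\operatorname{vc}(\Gamma)$.

Define $G_{e,i,j}$ on $Y^*$ by
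$$\varepsilon\mapsto e,\qquad ys\mapsto(s,i),\qquad yt\mapsto(t,j).$$
Every other prefix $w$ of $ys$ or $yt$ is sent to the symbol $w$, and all remaining words to $0$. Differently named outputs are distinct.

The restriction $A_{e,i}$ of this function to $p$ is independent of $j$. The restriction $B_{e,j}$ to $q$ is independent of $i$. Plant the roots

- $A_{i,i}$ for each vertex $i$, and
- $A_{e,0},B_{e,i},B_{e,j}$ for each edge $e=\{i,j\}$.

Give every stem word its own output. The $y$-children of the roots are states $a_0,\dots,a_n$ and $b_1,\dots,b_n$. Each $a_i$ is compatible with each $b_j$. Distinct $a$'s are incompatible, and so are distinct $b$'s.

The other states have a fixed cost. Each stem state needs one clique, and the blank states need one in all. For a nonempty prefix $x$ of $s$, the $n+1$ states $x^{-1}a_i$ are pairwise incompatible. The only other state that can share an output with them is $x^{-1}b_j$, which does not depend on $j$. If it exists, add it to each of their $n+1$ cliques. Treat the prefixes of $t$ symmetrically.

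This uses a number $\kappa=O(n)$ of cliques, and no cover of those states uses fewer. These cliques create no further requirements, and they satisfy the zipper constraints of every pair $\{a_i,b_j\}$.

Given a closed cover, let $X$ be the set of $j$ such that some member contains both $a_0$ and $b_j$. The states $a_i$ occupy at least $n+|X|$ members. Each vertex root needs one member. The three roots of an edge need at least two, and they need three if the edge misses $X$. Adding one endpoint of each missed edge to $X$ gives a vertex cover. So the size is at least
$$\kappa+2n+2m+\operatorname{vc}(\Gamma).$$

This bound is attained. For a minimum vertex cover $X$, use $\{a_i,b_i\}$ for every vertex $i$, and $\{a_0,b_j\}$ for $j\in X$. Pair each $A_{e,0}$ with a root $B_{e,j}$ having $j\in X$, and leave the other roots alone.

Since $\operatorname{vc}(\Gamma)\ge n/2$, the optimum is $O(\operatorname{vc}(\Gamma))$. A PTAS would therefore approximate vertex cover in cubic graphs arbitrarily well, which is NP-hard [19]. Without the zipper constraints, $\kappa+2n+2m+1$ cliques suffice. Hence $\alpha(F)<\operatorname{opt}(F)$. ∎

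### D. Five outputs suffice in branching worlds

The preceding proof spends one output on each edge. When $p\cap q$ is finite and outputs are bounded, there is no room for that information. We first choose the knot more carefully.

**Lemma 11.** *A recurrent world that is not nested has a knot of one of these forms:*

*(i) $p$ and $q$ both permit some $z\ne y$, and $z^{-1}(p\cap q)$ is infinite;*

*(ii) $y$ is the only observation that both permit;*

*(iii) both permit some $z\ne y$, and $z^{-1}(p\cap q)=\{\varepsilon\}$.*

*Proof.* Take any knot. If none of the cases applies, some $z\ne y$ has $z^{-1}(p\cap q)$ finite and strictly larger than $\{\varepsilon\}$. Let $xy'$ be a longest word in this set, with $y'$ an observation. Put $p'=(zx)^{-1}p$ and $q'=(zx)^{-1}q$.

Every observation permitted by both $p'$ and $q'$ leads to two residuals that meet only in $\varepsilon$. Each of those residuals permits some observation. Thus $p',q',y'$ extend to a knot of form (ii) or (iii). ∎

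Next we need a packing problem whose answer is the same whether items are treated as sets or merely as numbers. The proof adapts the Garey–Johnson reduction to 4-Partition [20].

**Lemma 12.** *From an instance of 3-dimensional matching with $m$ triples one can construct, in polynomial time, sets $S_1,\dots,S_n\subseteq[D]$ with $n=4m\le D=m^{O(1)}$, with every $|S_v|\ge m$, and with $\sum_v|S_v|=mD$, such that the following are equivalent:*

*(a) the instance has a perfect matching;*

*(b) the sets can be divided into $m$ groups, each of which partitions $[D]$;*

*(c) the numbers $|S_v|$ can be divided into $m$ groups, each with sum $D$.*

*Proof.* We may assume that the three classes of elements have equal size and that every element lies in a triple. Number the elements $1,\dots,\mu$. Put
$$r=4\mu^3,\qquad w_e=r^3+e^3r^2+e^2r+e.$$
Take disjoint blocks $T_e$ of $8w_e$ labels, and two further labels called *flags*. Let $D$ be one more than twice the number of these labels.

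For each triple, include the complement in $[D]$ of its three blocks and both flags. For each element $e$, include one copy of $T_e$ for every triple containing $e$. One copy is *actual* and the others are *dummies*. Add both flags to the actual copies in the first class. Add the first flag to the dummies in the second class, and the second flag to the dummies in the third. The size conditions follow by counting.

Given a matching, group its triples with actual copies and all other triples with dummies. This proves (a)⇒(b), and (b)⇒(c) is immediate.

Assume (c). Each triple's set has more than $D/2$ labels, so each group contains exactly one. The space left by a triple $\{e,f,g\}$ is $8(w_e+w_f+w_g)+2$, which lies in $[24r^3,32r^3)$. Every copy has size in $[8r^3,11r^3)$, so the group contains exactly three copies.

Reducing modulo 8 shows that they carry two flags in total. Comparing digits in base $r$, where no carries occur, shows that their elements have the same first three power sums as $e,f,g$. By Newton's identities they are copies of $e,f,g$. A total of two flags now forces all three to be actual or all three to be dummies. The groups with actual copies give a perfect matching. ∎

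**Theorem 13.** *If $L$ is recurrent and branching but not nested, then FM$(L,5)$ is NP-hard.*

*Proof.* We decide 3-dimensional matching with one call to a minimization algorithm. Take the sets from Lemma 12 and a knot from Lemma 11, and fix one form that the knot has. Call $i\in[m]$ a *bin*, $v\in[n]$ an *item*, and $j\in[D]$ a *label*. Put $N=mD$ and $\ell=\lceil\log_2(D+1)\rceil$.

*The filter.* To *write* a number along a word means to assign its $\ell$ binary digits as outputs to the $\ell$ longest prefixes of that word.

Choose $yss'\in p$ and $ytt'\in q$ with $|s'|=|t'|=\ell$. Choose $\beta\in p$ and $\beta'\in q$ of length $\ell+1$, neither beginning with $y$, as follows.

- In form (i), $\beta=\beta'$, and it begins with $z$.
- In form (ii), the choice is arbitrary. Such words exist because $L$ is branching.
- In form (iii), both begin with $z$.

Define $G_{i,v,j}:Y^*\to\{0,1,2,3,4\}$ by sending $\varepsilon$ to $2$ and $y$ to $3$. In form (iii), also send $z$ to $4$. Write $i$ along $yss'$, write $v$ along $ytt'$, and write $j$ along both $\beta$ and $\beta'$. These instructions do not conflict. All other values are $0$.

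The restriction $A_{i,j}$ to $p$ is independent of $v$, and the restriction $B_{v,j}$ to $q$ is independent of $i$. Plant all $N$ *left roots* $A_{i,j}$, and the $N$ *right roots* $B_{v,j}$ with $j\in S_v$. On the stem, give output $1$ to the parents of left roots and $0$ to everything else.

Write $a_i$ and $b_v$ for the $y$-children of the roots. The left roots are pairwise incompatible, and the same is true of the right roots, of the $a_i$, and of the $b_v$.

Call a state *core* if its output is $2$, $3$ or $4$, and *auxiliary* otherwise. Any cover needs at least $N$ members with output $2$, at least $n$ with output $3$, and at least $D'$ with output $4$. Here $D'=D$ in form (iii), and $D'=0$ otherwise.

We show, for sufficiently large $m$, that the matching exists exactly when the returned minimizer has $N$ states with output $2$ and $n$ with output $3$. Smaller instances are solved directly.

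*Those counts give a matching.* Pass to a closed cover by Lemma 4. Its $N$ members with output $2$ pair left and right roots bijectively. Each $b_v$ lies in exactly one of the $n$ members with output $3$, and that member contains at most one $a_i$. By closure, all $|S_v|$ roots of item $v$ are paired with roots of a single bin. Each bin has $D$ roots, so Lemma 12(c) holds.

*A matching forces those counts.* Use Lemma 12(b) to assign each item $v$ to a bin $i(v)$. Let $\mathcal J$ consist of

- the pairs $\{A_{i(v),j},B_{v,j}\}$ for $j\in S_v$,
- the pairs $\{a_{i(v)},b_v\}$, and
- in form (iii), the $D$ pairs of $z$-children with equal labels.

These $N+n+D'$ cliques cover the core.

A *request* is a set of two auxiliary states of the form $Ko$, with $K\in\mathcal J$ and $o\in Y$. There are four sorts.

1. From $\{a_{i(v)},b_v\}$ under the first observation of $s$, a request depends only on the bin.
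2. Under the first observation of $t$, it depends only on the item.
3. From a root pair under $z$ in form (i), it depends only on the label.
4. Every other request is a pair of blank states. It depends only on the observation and on the output, $2$ or $3$, of $K$.

The pairs with output $4$ make no requests, since their two states permit no common observation.

Each $G_{i,v,j}$ has $O(\ell)$ distinct residual functions. A request and all its iterated sets of children are obtained by restricting those functions to one or two residuals of $L$. So together they form at most $\lambda=O(\log m)$ auxiliary cliques.

Now let $\mathcal K$ be any minimum closed cover. Suppose that $k$ requests are *unmet*, meaning contained in no member of $\mathcal K$. Keep the auxiliary members of $\mathcal K$ and replace its core members by $\mathcal J$. Then add the unmet requests and their iterated sets of children.

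The result is a closed cover. The only constraints left to check lead from an auxiliary clique into the core. Such a clique has only left roots as core children if its output is $1$, and only right roots if its output is $0$. Under each observation it therefore has at most one core child, and $\mathcal J$ covers that child. By minimality,
$$|\mathcal K_{\rm core}|\le N+n+D'+k\lambda.\tag{2}$$

Call a root *single* if no member of $\mathcal K$ joins it to a root of the other side. Let $\nu$ be the number of single roots. One side has at least $\nu/2$ of them, and their cliques are additional to the $N$ needed for the other side. So (2) gives
$$\nu\le2k\lambda.$$

On the other hand, closure of $\mathcal K$ shows that every unmet request makes at least $m$ roots single. For the first two sorts, these are all the roots of its bin or item. For the third, they are the left roots with its label, since compatible roots in form (i) have equal labels. For the fourth, every root is single. Each root is counted for at most $2|Y|$ requests, so
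$$km\le2|Y|\nu\le4|Y|\lambda k.$$
For large $m$ we have $m>4|Y|\lambda$, and hence $k=0$.

By (2), all three lower bounds on the core are attained. The sets $K_m$ of Lemma 4 are nonempty and distinct for a minimizer, so every minimizer has the stated counts. ∎

## IV. Tame Filters and Their Covers

Nesting disposes of the zipper constraints by Lemma 5. We now show that acyclicity makes the remaining covering problem easy.

A graph is *weakly chordal* if neither it nor its complement has an induced cycle of length at least five. Such graphs are perfect [21], and a minimum clique cover can be found in polynomial time [22].

We also use a theorem of Brouwer and Kolen [23]. Every β-acyclic family of subsets of a nonempty finite set has a *nest point*, that is, an element $x$ such that the members containing $x$ form a chain.

**Lemma 14.** *If $F$ is acyclic in the sense of Definition 3, then $G_F$ is weakly chordal.*

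*Proof.* We show that every set $S$ of states that is not a clique contains two nonadjacent states with no induced path of three or more edges between them in $G_F[S]$. Neither a cycle of length at least five nor its complement has such a pair, so this suffices.

Choose an inclusion-minimal finite set $X$ of words such that every incompatible pair in $S$ disagrees somewhere on $X$. Put $X_u=X\cap\mathcal L(u)$. These sets form a β-acyclic family, so it has a nest point $x$.

By minimality of $X$, some pair $u,v$ disagrees at $x$ and nowhere else on $X$. Choose such a pair with $|X_u|+|X_v|$ least. Both sets contain $x$, so we may assume $X_v\subseteq X_u$.

Suppose $u,b,b',\dots,v$ is an induced path with at least three edges. Then $b$ is compatible with $u$ and incompatible with $v$. On $X_v\setminus\{x\}$, the state $u$ is defined and agrees with $v$. Hence $b$ and $v$ disagree at $x$ and nowhere else on $X$.

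The choice of the pair gives $|X_b|\ge|X_u|$. Both sets contain the nest point, so $X_u\subseteq X_b$.

But $b'$ disagrees with $u$ at some word of $X_u$, and $b$ agrees with $u$ there. Thus $b'$ and $b$ are incompatible, a contradiction. ∎

**Theorem 15.** *Tame filters can be recognized and minimized in polynomial time, and they satisfy $\operatorname{opt}(F)=\alpha(F)$. Their language need be neither fixed nor recurrent.*

*Proof.* Compute $G_F$ by a product construction. Find a minimum clique cover using Lemma 14, and repair it using Lemma 5. Perfection gives $\operatorname{opt}(F)=\theta(F)=\alpha(F)$.

For recognition, test nesting by language inclusion. If it holds, the set of states at which a word $yw$ can be traced is determined by $y$ and by the least language $y^{-1}\mathcal L(v)$ containing $w$. Every nonempty language in that chain is the least one for some $w$. So the at most $|Y||V|$ nonempty membership patterns of nonempty words can be listed.

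Test the resulting finite hypergraph by repeatedly deleting nest points. A nest point lies on no cycle of the form (1), so all points can be deleted exactly when the family is acyclic. ∎

## V. The Dichotomy and Special Cases

Theorems 8, 10, 13 and 15 combine as follows.

> **Theorem 16 (dichotomy).** *Let $L$ be a recurrent world.*
>
> 1. *If $L$ is tame, FM$(L)$ is solvable in polynomial time, and every instance has $\operatorname{opt}(F)=\alpha(F)$.*
> 2. *If $L$ is not tame, FM$(L)$ has no PTAS unless P = NP, and some instance has $\operatorname{opt}(F)>\alpha(F)$. When $L$ is nested, two outputs suffice for both claims.*
> 3. *If $L$ is branching and not tame, FM$(L,5)$ is NP-hard.*

### A. Prior cases in the literature

A no-missing-edge filter has just one extension language. The extension languages of a unitary filter form a chain. In a once-appearing-observation filter, each nonempty word can be traced from at most one state. All three sub-classes are therefore tame.

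Every tame filter also belongs to the class of [1]. Its compatibility graph is perfect. Its zipped pairs have comparable extension languages, and hence comparable neighborhoods. Theorem 16 thus supplies a converse to that sufficient condition. Unless P = NP, if FM$(L)$ is tractable for a recurrent world $L$, then every filter with language $L$ lies in the class.

### B. New instances on each side

Consider an agent in a connected graph of at least two rooms. At each step it stays or moves to a neighbor, and a sensor reports its room.

**Corollary 17.** *Minimization in this world takes polynomial time if the graph is strongly chordal. Otherwise it has no PTAS unless P = NP, even with two outputs.*

*Proof.* The world is recurrent. The last observation determines the residual, so it is nested. A nonempty walk can be observed from a room exactly when it begins in that room's closed neighborhood. The closed neighborhoods are β-acyclic exactly when the graph is strongly chordal [24]. ∎

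Trees and interval graphs are therefore easy, while a ring of four rooms is hard.

Next consider the beams of [2] in a connected layout. Assume that each beam has its own label and separates two distinct regions, and that the agent's starting region is known.

**Corollary 18.** *If the beams report the direction of crossing, minimization takes polynomial time in every layout. If they do not, then in every layout with at least three regions FM$(L)$ has no PTAS unless P = NP. If each of those regions touches at least two beams, FM$(L,5)$ is also NP-hard.*

*Proof.* A directed crossing is possible from only one region, which gives tameness.

Without directions, a beam's label exchanges the residuals of its two regions. If these were comparable, they would therefore be equal. With at least three regions, some beam has a side that also borders a third region, and then its two residuals differ. So the world is recurrent and not nested. The last hypothesis makes it branching. ∎

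### C. Why branching is needed for bounded outputs

Let $L_0$ have residuals $p,q,P,R$, with $p$ initial, and edges
$$p\xrightarrow{y}P,\qquad q\xrightarrow{y}R,\qquad P\xrightarrow{a}p,\qquad P\xrightarrow{b}q,\qquad R\xrightarrow{c}p.$$
This world is recurrent and not nested, so Theorem 10 applies to it.

**Proposition 19.** *For every fixed $d$, FM$(L_0,d)$ is solvable in polynomial time.*

*Proof.* First merge states with equal behaviors. Call states with language $p$ or $q$ *lower*, and the others *upper*. Split each clique into a lower and an upper part.

Any lower part can be joined to any upper part with the same output. Closure asks only that the children of each lower part lie in one upper part. Given the parts, the best cover thus uses, for each output, the larger of the numbers of lower and upper parts.

We may assume that each lower state occurs in just one part. Attach each lower part to one upper part containing its children. Remove from each upper part any state with no parent attached there. Every upper state has a parent, so it remains covered.

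The parents of an upper state $u$ are determined by the set $S(u)$ of their outputs. A solution now amounts to partitioning each $S(u)$ into pieces, and pairing some pieces of $P$-states with pieces of $R$-states. Two pieces may be paired whenever their states have equal outputs. Each pair or unpaired piece forms an upper part. It needs one lower part for each output in the union of its pieces.

Classify upper states and pieces by language, output and associated set of outputs. For fixed $d$ there are boundedly many classes. The cost depends only on how many states of each class are partitioned in each way, and how many pairs of each sort are formed. Enumerate these boundedly many integers, each at most $d|V|$, and realize the best feasible choice. ∎

## VI. Conclusion

For recurrent worlds with unrestricted outputs, and assuming P ≠ NP, efficient minimization coincides with the Myhill–Nerode equality $\operatorname{opt}=\alpha$. Each source of hardness identified in [1] has a counterpart in the world. Nesting makes the zipper constraints repairable, and acyclicity makes the compatibility graph weakly chordal. In branching recurrent worlds, the same boundary holds for every fixed number of outputs from five upward.

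Three cases remain unclassified. They are non-recurrent worlds that are not tame, non-nested branching worlds with two to four outputs, and non-nested worlds with forced observations and bounded outputs. Proposition 19 shows that the last case needs a different criterion.
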